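# Optimal Data Movement at All Memory Levels: Affine Loop Nests and a Threshold at Four Arrays

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Matrix multiplication can be scheduled so that data movement is asymptotically minimal on the network and in every cache at the same time. We study when other computations allow this. For every freely reorderable loop nest with affine subscripts, arbitrary loop bounds, and a tree-shaped parallel memory hierarchy, we determine up to constant factors all achievable combinations of per-level traffic. They are described by a linear program and attained by nested tilings with parallelepipeds. If the loop body has at most four array references, as a convolutional neural network (CNN) layer does, the levels never conflict: one iteration order, chosen without knowing the machine, is optimal at every level of every machine. With five references, every schedule can be forced to lose a polynomial factor at some level.

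## CCS CONCEPTS

• **Theory of computation** → **Parallel algorithms**; **Distributed algorithms**.

## KEYWORDS

communication lower bounds; multi-level tiling; cache-oblivious algorithms

## 1 INTRODUCTION

Li et al. [15] derived distributed CNN algorithms from a tile-size optimization problem and proposed this as a general method of synthesis. The same authors use multi-level tiling to balance the traffic at several cache levels [14]. Two questions underlie this approach. Does a search over tilings lose anything against arbitrary schedules? And when must traffic at one level be traded for traffic at another?

General results so far concern one level at a time. Christ et al. [6] proved lower bounds for affine loop nests, and Demmel and Rusciano [9] attained them when all loop bounds are large. Small bounds have been treated for CNNs [4, 7] and for subscripts that are subsets of the loop indices [10]. Simultaneous optimality is known for particular problems, such as matrix multiplication and the FFT [5, 8, 11]. Constant-factor conflicts between levels are studied in [17], and Bilardi and Peserico [3] exhibited computations with polynomial conflicts. To our knowledge, no earlier result characterizes the trade-offs for affine loop nests.

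In this paper, we answer both questions:

1. Every execution of an affine loop nest is matched, within a constant factor at all levels together, by a nested tiling obtained from a linear program (Theorem 1).
2. With at most four array references, one machine-independent order attains the optimum of each level on every machine (Theorem 2).
3. With five references, there can be a polynomial trade-off (Theorem 3).

The second result covers strided convolutions, binary tensor contractions, and three-way MTTKRP. All three results carry over to distributed memory (Sec. 5).

The main observation is that a multi-level schedule can be replaced by a weighted family of chains of subspaces. Whether optimal tiles can be nested then becomes a question about a vector space with one linear map per array. Such systems have a nonnegative Euler form precisely when there are at most four maps.

The one-level case of Theorem 1 can also be assembled from [6, 9] by treating the loop indices as extra arrays. Our contribution is the simultaneous statement and the threshold.

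## 2 BACKGROUND

**Loop Nests:** We consider Listing 1, where each $\phi_j$ is an integer matrix with $d$ columns. Constant offsets in subscripts play no role. The $m$ references are treated as distinct arrays, each either only read or only accumulated into.

```
for x in I   // in any order
  A1[φ1 x] += op(A2[φ2 x], ..., Am[φm x])
```
**Listing 1: Affine loop nest**

The iteration space $I$ is a box $\prod_i\{0,\dots,N_i-1\}$, or any subset containing a fixed fraction of it. Logarithms are in base 2. Let $\beta_i=\lceil\log N_i\rceil$, and let $\pi_i$ be the $i$th coordinate map. The *footprint* of $V\subseteq I$ is $\max_j|\phi_jV|$.

For the CNN computation
$$Out[b,k,w,h]\mathrel{+}=In[b,c,\sigma_ww+r,\sigma_hh+s]*Ker[k,c,r,s],$$
split $r=\sigma_wr_1+r_0$ and $s=\sigma_hs_1+s_0$, as in [4, 7]. The input reference becomes $In[b,c,w+r_1,r_0,h+s_1,s_0]$, and the iterations fill at least a quarter of a box. Our constants for CNNs are therefore independent of the strides.

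**Machines:** A machine is a tree whose root is an unbounded global memory. Level $\ell=1,\dots,L$ has $P_\ell$ nodes with $M_\ell$ words each. For $\ell<L$, each of these has $P_{\ell+1}/P_\ell$ children. We assume $P_\ell M_\ell\ge2P_{\ell+1}M_{\ell+1}$, so a subtree rooted at level $\ell$ holds at most $2M_\ell$ words. The global virtual memory model of [15] is the case $L=1$.

A word holds a copy of an input element or a partial sum of an output element. Inputs start at the root and may be copied or discarded. Partial sums may be created as zero, moved, and added together anywhere, and must end at the root. Each iteration runs once, at a leaf holding its operands. We write $Q_\ell$ for the largest number of words crossing a link between a level-$\ell$ node and its parent.

Hidden constants depend on the $\phi_j$, on the fraction of the box filled by $I$, and, except in Theorem 2, on $L$. They never depend on the $N_i$, $P_\ell$ or $M_\ell$. We assume that all capacities exceed such a constant.

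**Tile Optimization Problem:** A *chain* is a sequence $\mathbf U=(U_1\supseteq\dots\supseteq U_L)$ of subspaces of $\mathbb Q^d$. A *plan* is a pair $(v,f)\in\mathbb R^L\times\mathbb R^L$ for which there are weights $y_{\mathbf U}\ge0$ on finitely many chains such that, for all $\ell,j,i$,

$$\sum_{\mathbf U}y_{\mathbf U}\dim U_\ell\ge v_\ell,\qquad \sum_{\mathbf U}y_{\mathbf U}\dim\phi_jU_\ell\le f_\ell,\qquad \sum_{\mathbf U}y_{\mathbf U}\dim\pi_iU_1\le\beta_i.\tag{1}$$

The *type* of a chain is the list of dimensions of its members and of their images. There are finitely many types, so Eq. 1 is a finite linear system. A level-$\ell$ tile will contain about $2^{v_\ell}$ iterations and have footprint about $2^{f_\ell}$. The plan is *admissible* if $f_\ell\le\log(3M_\ell)$ for all $\ell$, and its costs are

$$cost_\ell=2^{f_\ell}\max\{1,\ |I|/(P_\ell2^{v_\ell})\}.\tag{2}$$

## 3 PARALLEL LOOP NESTS: GLOBAL VIRTUAL MEMORY

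**Theorem 1.** *(a) For every execution there is an admissible plan with $cost_\ell\le6LQ_\ell$ for all $\ell$.*

*(b) For every admissible plan there is a tiled execution with $Q_\ell=O(cost_\ell)$ for all $\ell$, in which each leaf performs $O(\lceil|I|/P_L\rceil)$ iterations.*

### 3.1 From Executions to Plans

We need a multi-level version of the discrete Hölder–Brascamp–Lieb inequality of [6]. The proof adapts Ball's convolution argument, used for finite groups in [2], and the entropic doubling method of [12].

**Lemma 1.** *Let $\psi_1,\dots,\psi_r$ be integer matrices with $d$ columns. Let $X\in\mathbb Z^d$ and $S_1,\dots,S_L$ be random variables with finite ranges, where $S_\ell$ is a function of $S_{\ell+1}$. Then there are weights $y_{\mathbf U}\ge0$ on finitely many chains such that, for all $\ell,j$,*
$$\sum y_{\mathbf U}\dim U_\ell\ge H(X|S_\ell),\qquad\sum y_{\mathbf U}\dim\psi_jU_\ell\le H(\psi_jX|S_\ell).$$

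*Proof.* For coefficients $a_\ell,s_{\ell j}\ge0$, put
$$\Phi(\mathbf U)=\sum_\ell\Big(a_\ell\dim U_\ell-\sum_js_{\ell j}\dim\psi_jU_\ell\Big).$$
Define $\Phi(X;S)$ in the same way, with $H(X|S_\ell)$ and $H(\psi_jX|S_\ell)$ in place of the dimensions. By Farkas' lemma, it suffices to prove $\Phi(X;S)\le0$ whenever $\Phi(\mathbf U)\le0$ for all rational chains.

*Step 1: passing to a finite field.* Chains are closed under levelwise sum and intersection. Under these operations $\dim U$ is modular and $\dim\psi_jU$ is submodular. Over the algebraic closure $\overline{\mathbb Q}$, the maximizers of $\Phi$ are therefore closed under sums. The largest maximizer is unique, hence Galois invariant, hence defined over $\mathbb Q$. Thus $\Phi(\mathbf U)\le0$ over $\overline{\mathbb Q}$ too.

Having a given type is a Boolean combination of polynomial equations over $\mathbb Z$, expressed by minors. By the Nullstellensatz, a type absent over $\overline{\mathbb Q}$ is absent over $\mathbb F_p$ for all large primes $p$. Choose such a $p$, large enough that reduction modulo $p$ is injective on the ranges of $X$ and all $\psi_jX$. The entropies are unchanged, and $\Phi(\mathbf U)\le0$ for all chains in $\mathbb F_p^d$.

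Let $\Phi^*$ be the supremum of $\Phi(X;S)$ over all such systems of random variables with $X\in\mathbb F_p^d$. We show that $\Phi^*\le0$.

*Step 2: the supremum is attained.* View the values of $S_1,\dots,S_L$ as a rooted tree, with each node labeled by the conditional law of $X$. The probabilities of the children of a node enter $\Phi$ linearly. They are subject to $p^d$ linear equations, stating that the children's laws average to the parent's law. A basic optimal solution uses at most $p^d$ children. We may thus restrict to trees of degree at most $p^d$. The resulting joint laws form a compact set on which $\Phi$ is continuous.

*Step 3: sums of maximizers are maximizers.* Take independent maximizers $(X;S)$ and $(X';S')$. Put $Z=X+X'$ and $T_\ell=(S_\ell,S'_\ell)$. For any linear $\psi$,
$$\begin{aligned}H(\psi X|S_\ell)+H(\psi X'|S'_\ell)&=H(\psi Z|T_\ell)+H(\psi X|\psi Z,T_\ell)\\&\ge H(\psi Z|T_\ell)+H(\psi X|Z,T_\ell),\end{aligned}$$
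with equality when $\psi$ is the identity. The variables $(Z,T_\ell)$ are again nested, so
$$2\Phi^*\le\Phi(Z;T)+\Phi(X;(Z,T))\le\Phi(Z;T)+\Phi^*.$$

*Step 4: the limit.* Fix a maximizer $(X;S)$. Let $U_\ell$ be spanned by all differences of two values that $X$ can take under the same value of $S_\ell$. These subspaces form a chain. Let $Z_n$ be the sum of $n$ independent copies of $X$, and let $T_\ell$ list the corresponding copies of $S_\ell$.

Given $T_\ell$, the variable $Z_n$ lies in one coset of $U_\ell$. For every character $\chi$ that is nontrivial on $U_\ell$,
$$\mathbb E\,\big|\mathbb E[\chi(Z_n)|T_\ell]\big|=\big(\mathbb E\,\big|\mathbb E[\chi(X)|S_\ell]\big|\big)^n\longrightarrow0.$$
The conditional law of $Z_n$ therefore approaches the uniform law on that coset, in probability. By Step 3, $\Phi^*=\Phi(Z_n;T)\to\Phi(\mathbf U)\log p\le0$. ∎

*Proof of Theorem 1(a).* We cut the execution into phases, following [13]. Fix some disjoint subtrees and a time interval. An input element used there was present at the start or entered during the interval. An output element updated there has a partial sum that is present at the end or left during the interval. So the footprint is at most the total capacity of the subtrees plus the traffic on their top links. Also, all the work below a level-$\ell$ node has footprint at most $Q_\ell$.

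Put $k_\ell=\lceil Q_\ell/M_\ell\rceil$ and $\bar k_\ell=\min_{\ell'\ge\ell}k_{\ell'}$, with the minimum attained at $\ell'$. Consider a level-$\ell$ node and the level-$\ell'$ nodes in its subtree. Their links to their parents carry at most $(P_{\ell'}/P_\ell)M_{\ell'}k_{\ell'}\le M_\ell\bar k_\ell$ words, and their subtrees hold at most $2M_\ell$ words. The node's time can thus be cut into $\bar k_\ell$ phases, each of footprint at most $\min\{3M_\ell,Q_\ell\}$.

Add to each node the cuts of its ancestors. Since $\bar k_\ell$ is nondecreasing in $\ell$, a level-$\ell$ node now has at most $Lk_\ell$ phases.

Let $X$ be uniform on $I$, and let $S_\ell$ identify the level-$\ell$ node and phase in which $X$ runs. Then $S_\ell$ is a function of $S_{\ell+1}$, and
$$H(X|S_\ell)\ge v_\ell:=\log\frac{|I|}{LP_\ell k_\ell},\qquad H(\phi_jX|S_\ell)\le f_\ell:=\log\min\{3M_\ell,Q_\ell\}.$$
Moreover, $H(\pi_iX|S_1)\le\beta_i$. Lemma 1, applied to all the $\phi_j$ and $\pi_i$, shows that $(v,f)$ is an admissible plan. Finally, $cost_\ell=Lk_\ell\min\{3M_\ell,Q_\ell\}\le6LQ_\ell$. ∎

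### 3.2 From Plans to Tilings

A *profile* is a left-continuous step function $t\mapsto\mathbf U(t)$ from $t>0$ to chains that is nonincreasing and eventually zero. It *witnesses* a plan if Eq. 1 holds with integrals over $t$ in place of the weighted sums. In that case,
$$U_1(t)\subseteq E(t):=\operatorname{span}\{e_i:\beta_i\ge t\}.$$
The next lemma, and the footprint estimate after it, extend the flag construction of [9].

**Lemma 2.** *Every plan is witnessed by a profile whose chains come from a finite set depending only on the $\phi_j$ and $L$.*

*Proof.* First suppose that the weights are rational, and regard them as a multiset of equally weighted chains. Replace two incomparable chains by their sum and intersection. This preserves the first sum in Eq. 1 and does not increase the others. It strictly increases the sum of the squares of the chains' total dimensions, so the process stops with a totally ordered family.

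Such a family has at most $dL$ distinct nonzero members. Only finitely many sequences of types can therefore occur, and we fix one representative family for each. Each representative witnesses a closed cone of triples $(v,f,\beta)$, so real weights follow by taking limits. ∎

Replacing $\mathbf U(t)$ by $\mathbf U(t+c)$ shows that, for $c\ge0$, every plan gives another plan

$$\big(\max\{v_\ell-cd,0\},\ \max\{f_\ell-c,0\}\big)_\ell.\tag{3}$$

**Iteration Order:** A *list* is a sequence of $O(|I|)$ slots in which each iteration occupies one slot and the other slots are idle. It *supports* a pair of numbers $(v,f)$ if every $\lceil2^v\rceil$ consecutive slots have footprint $O(2^f)$.

**Lemma 3.** *For every plan, some list supports every $(v_\ell,f_\ell)$, and every point on the segments joining consecutive such pairs.*

*Proof.* Let $u=(u_1,\dots,u_d)$ be linearly independent integer vectors, drawn from a fixed finite set. For $b\in\mathbb R_{\ge0}^d$, define the tile
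$$T(u,b)=\Big\{\sum k_iu_i:\ k_i\in\mathbb Z,\ 0\le k_i<2^{\lfloor b_i\rfloor}\Big\}$$
and its flag $V(t)=\operatorname{span}\{u_i:b_i\ge t\}$. We use three facts.

(i) The tile has $\Theta(2^{\sum b_i})$ points, and $\sum b_i=\int\dim V(t)\,dt$.

(ii) We have $|\phi_jT(u,b)|=O(2^{h_j(b)})$, where $h_j(b)=\int\dim\phi_jV(t)\,dt$ is convex in $b$. To see this, select a maximal independent set among the $\phi_ju_i$, greedily in decreasing order of $b_i$. Each $\phi_ju_i$ is a combination of selected vectors $\phi_ju_k$ with $b_k\ge b_i$. In the selected basis, points of the image thus have bounded denominators and $k$th coordinate $O(2^{b_k})$. The selected $b_k$ sum to $h_j(b)$. This is the maximum weight of an independent set, hence a maximum of linear functions of $b$.

(iii) If $T(u,b)$ and $T(u',b')$ have the same flag, each is covered by $O(1)$ integer translates of the other. Indeed, if $b_i>0$, then $u_i$ is a combination of vectors $u'_k$ with $b'_k\ge b_i$, and the same coordinate estimate applies.

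Take a profile from Lemma 2, and set $U_0(t)=E(t)$ and $U_{L+1}(t)=0$. Any two flags have a common adapted basis. For $0\le\ell\le L$, choose an integer basis $u^\ell$ and vectors $b^\ell\ge\hat b^\ell$ such that $T(u^\ell,b^\ell)$ has flag $U_\ell(\cdot)$ and $T(u^\ell,\hat b^\ell)$ has flag $U_{\ell+1}(\cdot)$. Finitely many bases suffice.

By (iii), we can cover $I$ with $O(1)$ translates of $T(u^0,b^0)$. In stage $\ell$, let $\theta$ decrease from 1 to 0. Halve the sides of the current pieces so that they remain translates of
$$T\big(u^\ell,\ \theta b^\ell+(1-\theta)\hat b^\ell\big).$$
If $\ell<L$, then cover each resulting piece by the same fixed pattern of $O(1)$ translates of $T(u^{\ell+1},b^{\ell+1})$. After stage $L$, the pieces are single points.

The slots are the leaves of this recursion, in depth-first order. Each iteration occupies the first leaf that equals it and all of whose ancestor pieces contain it. Such a leaf exists because each step is a covering.

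By (i), a piece has a number of slots proportional to its size. In particular, the total is $O(2^{\sum\beta_i})=O(|I|)$. For $1\le\ell<L$, the pieces at parameter $\theta$ of stage $\ell$ divide the list into equal blocks of length $\Omega(2^{\theta v_\ell+(1-\theta)v_{\ell+1}})$. By (ii), each block has footprint $O(2^{\theta f_\ell+(1-\theta)f_{\ell+1}})$. A window of the required length meets $O(1)$ blocks. The start of stage $L$ handles $(v_L,f_L)$ in the same way. ∎

**Work Partition:** The machine determines only where the list is cut.

**Lemma 4.** *Take a list of length $\Lambda$ and numbers $v_\ell\ge0$. Suppose every $\lceil2^{v_\ell}\rceil$ consecutive slots have footprint at most $F_\ell$, where $1\le F_\ell\le M_\ell/(2m)$. Then the list can be executed, with buffers occupying half of each memory, so that*
$$Q_\ell\le2mF_\ell\max\{1,\Lambda/(P_\ell2^{v_\ell})\}.$$
*Each leaf receives $O(\lceil\Lambda/P_L\rceil)$ slots.*

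*Proof.* Let $k_\ell$ be the least power of two that is at least $\max\{1,\Lambda/(P_\ell2^{v_\ell})\}$. Let $\bar k_\ell=\min_{\ell'\ge\ell}k_{\ell'}$, attained at $\ell'$, and put $\bar k_0=1$. Regard the slots as the integer points of $(0,\Lambda]$, which is the root's only phase.

Each phase at level $\ell-1$ is split into equal intervals, one per child. Each child splits its interval into $\bar k_\ell/\bar k_{\ell-1}$ equal phases. A node loads the inputs of a phase at its start and returns the partial sums at its end.

A level-$\ell$ node has $\bar k_\ell$ phases, each of length $\Lambda/(P_\ell\bar k_\ell)$. Such a phase is a union of $P_{\ell'}/P_\ell$ intervals of length at most $2^{v_{\ell'}}$. Its footprint is therefore at most $(P_{\ell'}/P_\ell)M_{\ell'}/(2m)\le M_\ell/(2m)$, so it fits. It is also a union of $k_\ell/\bar k_\ell$ intervals of length at most $2^{v_\ell}$, which gives $Q_\ell\le mk_\ell F_\ell$.

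Finally, a leaf has either one phase or phases of length at least $1/2$. Rounding to slots thus changes its load by only a constant factor. ∎

*Proof of Theorem 1(b).* Apply Eq. 3 with a constant $c$ large enough that the footprints from Lemma 3 are at most $M_\ell/(2m)$. This increases each cost by at most $2^{cd}$. Then apply Lemma 4. ∎

For given bandwidths $BW_\ell$, minimizing $\max_\ell cost_\ell/BW_\ell$ is a linear program after taking logarithms. By Theorem 1, its value is within a constant factor of the minimum of $\max_\ell Q_\ell/BW_\ell$ over all executions.

The program is computable. Step 1 of Lemma 1 and Farkas' lemma show that types over $\overline{\mathbb Q}$ define the same plans, and the existence of such a type is decidable. The families in Lemma 2 can then be enumerated until they witness all plans. This preprocessing is independent of the bounds and capacities. We do not claim that it is efficient.

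### 3.3 The Optimum of a Single Level

Let $v^*(\mu)$ be the largest $v$ for which $(v,\mu)$ is a one-level plan, and define
$$Q^*(P,M)=\min_{0\le\mu\le\log 3M}\ 2^\mu\max\{1,\ |I|/(P2^{v^*(\mu)})\}.$$
Using only the phases of level $\ell$ in the proof of Theorem 1(a) shows that every execution satisfies

$$Q_\ell\ge Q^*(P_\ell,M_\ell)/6.\tag{4}$$

The one-level triples $(v,\mu,\beta)$ form a fixed rational polyhedral cone. Hence $v^*$ is concave, nondecreasing and piecewise linear, with $O(1)$ pieces and rational breakpoints.

Enlarging a profile to $E(t)$ adds at least as much to $v$ as to $\mu$. So the slope of $v^*$ is at least 1 until it reaches its maximum $\sum\beta_i$. This gives Table 1, whose rows generalize the 2D/2.5D and the 3D regimes of [15].

| Condition | Cost $Q^*(P,M)$ |
|---|---|
| $\mu_P>\log3M$ | $3M\lvert I\rvert\,/\,(P\,2^{v^*(\log3M)})$ |
| $\mu_P\le\log3M$ | $2^{\mu_P}$ |

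Table 1: One-level optimum, where $\mu_P$ is the least $\mu\ge0$ with $2^{v^*(\mu)}\ge|I|/P$.

## 4 SIMULTANEOUS OPTIMALITY

### 4.1 At Most Four Arrays

**Theorem 2.** *Let $m\le4$. There is one list, depending only on the nest and $I$, that can be cut so that on every machine*
$$Q_\ell=O(Q^*(P_\ell,M_\ell))\quad\text{for all }\ell.$$
*The constant is independent of the number of levels. By Eq. 4, the execution is optimal at every level.*

We must show that optimal tiles of different sizes can be chosen nested. Add zero maps if necessary, so that $m=4$.

**Representations:** A *representation* $V$ consists of a rational vector space $V_0$ with linear maps to four spaces $V_1,\dots,V_4$. A *subrepresentation* is a tuple of subspaces respected by these maps. A *morphism* is a tuple of linear maps commuting with them.

Write a dimension vector as $a=(n_a;a_1,\dots,a_4)$. Put $D_a=\sum_ja_j$, $|a|=n_a+D_a$, and $\mathbf 1=(1,1,1,1)$. The Euler form is
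$$\langle a,b\rangle=n_an_b+\sum_ja_jb_j-n_aD_b.$$
It counts the unknowns minus the equations in the linear system for a morphism. Therefore, *if every morphism $V\to V'$ is zero, then $\langle\dim V,\dim V'\rangle\le0$.* This way of counting is standard in quiver theory [1, 16]. For $\omega=(g;\mathbf1)$, direct calculation gives

$$\begin{gathered}\langle a,a\rangle=\sum_{j=1}^4(a_j-n_a/2)^2,\qquad\langle b,a\rangle-\langle a,b\rangle=n_aD_b-n_bD_a,\\ \langle\omega,a\rangle=gn_a-(g-1)D_a,\qquad\langle a,\omega\rangle=D_a-(4-g)n_a.\end{gathered}\tag{5}$$

Let $\mu_1>\dots>\mu_\kappa=0$ consist of zero and the breakpoints of $v^*$. Fix an integer $J\ge\mu_1$, and define
$$R=\bigoplus_{t=1}^{\max_i\beta_i}\big(E(t);\phi_1E(t),\dots,\phi_4E(t)\big)\ \oplus\ \big(0;\mathbb Q^J,\dots,\mathbb Q^J\big).$$
Let $\mathcal F_k$ be the convex hull of the tuples $(\dim W_1,\dots,\dim W_k)$ over all flags $W_1\supseteq\dots\supseteq W_k$ of subrepresentations of $R$. It is a rational polytope.

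A flag in a direct sum yields a flag in each summand: intersect with one summand and project to the other. Dimension vectors add under this operation. We obtain three facts.

(A) A rational tuple $z$ lies in $\mathcal F_k$ exactly when $Nz$ is realized by a flag in $R^N$, for some $N\ge1$.

(B) If $((v_\ell;f_\ell\mathbf1))_\ell\in\mathcal F_k$, then $(v,f)$ is a $k$-level plan. Split the flags among the summands of $R$ and take their spaces of index 0. The last constraint in Eq. 1 holds because $\pi_iE(t)\ne0$ for only $\beta_i$ integers $t\ge1$.

(C) If $0\le v\le v^*(\mu)$ and $0\le\mu\le J$, then $(v;\mu\mathbf1)\in\mathcal F_1$. Take a profile $U(t)$, place $U(t-\theta)$ and its images in summand $t$, and average over $\theta\in[0,1)$. The last summand raises each of the four outer coordinates to $\mu$. Mixing with subrepresentations whose space of index 0 is replaced by zero lowers the first coordinate to $v$.

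**Lemma 5.** *Let $(z_1,\dots,z_k)\in\mathcal F_k$, with $z_\ell-z_{\ell+1}=\delta_\ell(g_\ell;\mathbf1)$ and $\delta_\ell>0$ for $\ell<k$. Suppose $z_1+\delta\omega\in\mathcal F_1$, where $\delta>0$ and $\omega=(g;\mathbf1)$. Assume that all data are rational, that $0\le g\le g_\ell$ for all $\ell$, and that $g\ne2$. Then for some $\epsilon>0$,*
$$(z_1+\epsilon\delta\omega,z_1,\dots,z_k)\in\mathcal F_{k+1}.$$

*Proof.* By (A), some $R^{N_0}$ contains a flag of dimensions $N_0z_\ell$ and a subrepresentation of dimension $N_0(z_1+\delta\omega)$. Let $K$ be a large integer, $\epsilon=1/K$, and $N=KN_0$.

In $R^N$, let $W_1\supseteq\dots\supseteq W_k$ be the direct sum of $K$ copies of the flag. Obtain $W$ from $W_1$ by replacing one copy with the other subrepresentation. Then $\dim W=N(z_1+\epsilon\delta\omega)$, and

$$|\dim W_1-\dim(W\cap W_1)|\le\epsilon N|z_1|.\tag{6}$$

We modify these subrepresentations, keeping their dimensions, and show that we end with $W_1\subseteq W$.

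*Exchange step.* Suppose $A,B$ are subrepresentations and $h:A/(A\cap B)\to B/(A\cap B)$ is a nonzero morphism. The quotient $(A+B)/(A\cap B)$ is the direct sum of the domain and codomain of $h$. Let $A'$ be the preimage of $\ker h\oplus\operatorname{im}h$. Then
$$\dim A'=\dim A,\qquad A\cap B\subsetneq A'\cap B,\qquad A'\subseteq A+B.$$

Set $W_0=R^N$ and $W_{k+1}=0$. For as long as possible, replace $A$ by $A'$ in one of the following situations:

- $A=W$ and $B=W_1$;
- $A=W_\ell$ and $B=W_{\ell+1}+(W\cap W_{\ell-1})$.

In the second situation, $A\cap B=W_{\ell+1}+(W\cap W_\ell)$ and $A+B\subseteq W_{\ell-1}$. Thus each replacement preserves the flag. It enlarges some $W\cap W_\ell$ and shrinks none. So the process stops, and Eq. 6 still holds.

At termination, put
$$X_\ell=W_\ell/(W\cap W_\ell),\qquad\Delta_\ell=X_\ell/X_{\ell+1},\qquad Y_\ell=(W\cap W_{\ell-1})/(W\cap W_\ell),$$
using the natural inclusions $X_{\ell+1}\subseteq X_\ell$. The two quotients in the second situation are $\Delta_\ell$ and $Y_\ell$. Hence all morphisms $Y_1\to X_1$ and $\Delta_\ell\to Y_\ell$ vanish.

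Write $a=\dim X_2$, $b=\dim\Delta_1$, and $x=a+b=\dim X_1$. Then $y=\dim Y_1=x+\tau\omega$, where $\tau=N\epsilon\delta>0$. Since $X_2\subseteq X_1$, we get

$$\langle y,x\rangle\le0,\qquad\langle y,a\rangle\le0,\qquad\langle b,y\rangle\le0.\tag{7}$$

It remains to prove that $x=0$.

**Case 1:** $g\le1$. Both terms of $\langle y,x\rangle=\langle x,x\rangle+\tau\langle\omega,x\rangle$ are nonnegative by Eq. 5, so both vanish. The first gives $D_x=2n_x$. The second then gives $(2-g)n_x=0$, so $x=0$.

**Case 2:** $g>1$. Put $\rho=g/(g-1)$. Since $g\ne2$,
$$\rho-(4-g)=\frac{(g-2)^2}{g-1}>0.$$
The first inequality in Eq. 7 gives $\langle\omega,x\rangle\le0$, that is, $D_x\ge\rho n_x$.

We next obtain the opposite inequality for $a$. If $k=1$, then $a=0$. Otherwise, let $q_\ell=\dim\Delta_\ell$. For $\ell\ge2$,
$$\dim Y_\ell=N\delta_{\ell-1}(g_{\ell-1};\mathbf1)-q_{\ell-1}.$$
The inequality $\langle q_\ell,\dim Y_\ell\rangle\le0$, together with $g_{\ell-1}\ge g$ and Eq. 6, yields
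$$N\delta_{\ell-1}\big(D_{q_\ell}-(4-g)n_{q_\ell}\big)\le\langle q_\ell,q_{\ell-1}\rangle\le|q_\ell|\,|x|\le\epsilon N|z_1|\,|q_\ell|.$$
Divide by $N\delta_{\ell-1}$ and sum over $\ell\ge2$. With $\eta=\epsilon|z_1|/\min_\ell\delta_\ell$, this gives
$$D_a-(4-g)n_a\le\eta\,(n_a+D_a).$$
Choose $K$ so large that $\eta<1$ and $(4-g+\eta)/(1-\eta)<\rho$. Then either $a=0$ or $D_a<\rho n_a$. In both cases, $D_b=D_x-D_a\ge\rho n_b$.

Adding the last two inequalities in Eq. 7 and using Eq. 5, we find
$$0\ge\langle x,x\rangle+(n_aD_b-n_bD_a)+\tau(g-1)(\rho n_a-D_a)+\tau\big(D_b-(4-g)n_b\big).$$
All four terms are nonnegative. The third vanishes only if $a=0$, and the fourth only if $b=0$. Thus $x=0$.

In both cases $W_1\subseteq W$, and (A) completes the proof. ∎

The conclusion of Lemma 5 holds with $\epsilon=1$. Indeed, the largest feasible $\epsilon\in(0,1]$ exists and is rational, because $\mathcal F_{k+1}$ is a rational polytope. If it were less than 1, we could apply the lemma to the extended tuple, with $(1-\epsilon)\delta$ in place of $\delta$. Deleting the second member of the result would give a larger $\epsilon$.

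*Proof of Theorem 2.* For a small rational $\xi>0$, put
$$z_\ell=\big((1-\xi)v^*(\mu_\ell);\ \mu_\ell\mathbf1\big),\qquad1\le\ell\le\kappa.$$
Each $z_\ell$ lies in $\mathcal F_1$ by (C). By concavity of $v^*$, the slopes between consecutive points are nonnegative and nondecreasing in $\ell$. For all sufficiently small $\xi$, none equals 2.

Starting from $z_\kappa$ and applying Lemma 5 with $\epsilon=1$ repeatedly, we obtain $(z_1,\dots,z_\kappa)\in\mathcal F_\kappa$. Let $\xi\to0$. By (B), $(v^*(\mu_\ell),\mu_\ell)_\ell$ is a plan with $\kappa=O(1)$ levels.

The function $v^*$ is linear between these points and constant beyond $\mu_1$. Lemma 3 therefore gives a single list supporting $(v^*(\mu),\mu)$ for *every* $\mu\ge0$, with a constant independent of any machine.

Given a machine, choose for each level the $\mu$ attaining $Q^*(P_\ell,M_\ell)$. Replace it by $\max\{\mu-c,0\}$, with a constant $c$ that makes the footprints fit. By Eq. 3, $v^*$ drops by at most $cd$. Lemma 4, whose constant does not depend on $L$, finishes the proof. ∎

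### 4.2 Five Arrays

Let $N=2^\nu$, and consider Listing 2.

```
for c1, c2, c3 in 0:N
 for q, p1, p2, p3, p4 in 0:N^2
  A2[c2,p2,p3] += op(A1[c1,p1], A3[c3,p4],
                     A4[q,p1,p2], A5[q,p3,p4])
```
**Listing 2: A nest whose levels conflict** ($a:b$ excludes $b$)

**Theorem 3.** *Run Listing 2 with $P_1=P_2=P\le N^4$, $M_1=N^3$ and $M_2=N$. The separate minima of $Q_1$ and $Q_2$ are $\Theta(N^7/P)$ and $\Theta(N^{10}/P)$, but every execution has*
$$Q_1Q_2=\Omega(N^{18}/P^2).$$
*Hence every execution loses a factor $\Omega(\sqrt N)$ at some level. For each $\lambda\in[0,1]$, one execution attains both $Q_1=O(N^{7+\lambda}/P)$ and $Q_2=O(N^{11-\lambda}/P)$.*

*Proof.* Here $|I|=N^{13}$. Consider the nested rectangular tiles with the following side lengths.

| Tile | $c_1,c_2,c_3$ | $q$ | $p_1,p_4$ | $p_2,p_3$ | Volume | Footprint |
|---|---|---|---|---|---|---|
| Outer | $N$ | $N^\lambda$ | $N^2$ | $N^{1-\lambda}$ | $N^{9-\lambda}$ | $N^3$ |
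| Inner | $N$ | $N^\lambda$ | $1$ | $1$ | $N^{3+\lambda}$ | $N$ |

Table 2: Optimal tiles for Listing 2.

Their flags form a profile, so Theorem 1(b) gives the upper bounds.

For the lower bounds, submodularity of rank gives, for every subspace $U$,
$$\dim U+\dim\pi_qU\le\dim\phi_4U+\dim\phi_5U+\sum_{i=1}^3\dim\pi_{c_i}U,$$
$$\dim U\le\dim\pi_qU+\sum_{j=1}^3\dim\phi_jU.$$
Apply the first inequality to $U_1$ and the second to $U_2$, and sum with the weights of a plan. Separately, they give $v_1\le2f_1+3\nu$ and $v_2\le4f_2$. Since $\dim\pi_qU_2\le\dim\pi_qU_1$, adding them gives
$$v_1+v_2\le2f_1+3f_2+3\nu.$$
An admissible plan has $2^{f_1}\le3N^3$ and $2^{f_2}\le3N$. By Eq. 2, we get $cost_1=\Omega(N^7/P)$, $cost_2=\Omega(N^{10}/P)$, and
$$cost_1\,cost_2\ge\frac{N^{26}}{P^2\,2^{f_1+2f_2}N^3}=\Omega(N^{18}/P^2).$$
Theorem 1(a) transfers these bounds to all executions. ∎

## 5 DISTRIBUTED LOOP NESTS: PARTITIONED MEMORY

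We now remove the root. The $P=P_1$ top-level nodes exchange words directly, and $Q_1$ is the largest number of words that one of them sends and receives. Each array element has a home node, where it starts if it is an input and ends if it is an output.

Put $size=\sum_j|\phi_jI|$. We require each node to be home to $O(\lceil size/P\rceil)$ elements, and we assume $M_1\ge3\lceil size/P\rceil$. As in [15], the two memory models agree once this initial share is counted.

**Theorem 4.** *Up to constant factors, the achievable vectors $(Q_1+size/P,Q_2,\dots,Q_L)$ with partitioned memory are the achievable vectors $(Q_1,\dots,Q_L)$ with global memory.*

*Proof.* A distributed execution can be simulated with global memory. Load each node's initial share, route all messages through the root, and store the final shares. This adds $O(\lceil size/P\rceil)$ to $Q_1$.

Conversely, by Theorem 1 it suffices to simulate the executions of Lemma 4. Let $B$ be that lemma's bound on $Q_1$. The top-level nodes run their phases in $\bar k_1\le B$ synchronous rounds.

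**Initial Data Distribution:** Give each element a weight equal to the number of rounds in which it is used. Each weight is at most $B$, and the weights sum to at most $PB$. Sort the elements by weight and assign them to homes cyclically. Each node receives at most $\lceil size/P\rceil$ elements, of total weight at most $2B$. These fit beside its buffers.

**Collective Communication Schedule:** In each round, the home of an input element sends it to one of the nodes that use it. It is then broadcast along a binary tree on those nodes. Partial sums are reduced along such trees in the opposite direction.

**Cost Analysis:** A node transfers at most $2B$ words as a home and at most $3B$ words as a member of these trees. Traffic at lower levels is unchanged. Finally, $size/P\le B$, because every element crosses some top-level link in the global-memory execution. ∎

The data distribution depends on the machine, although the list of Theorem 2 does not. For Listing 2 with $P=N^4$, we have $size/P=O(N^2)$, which is negligible against $N^7/P$. Theorem 3 therefore also gives a polynomial trade-off between network traffic and cache traffic on a distributed machine.

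## 6 CONCLUSION

For freely reorderable affine loop nests, multi-level tile optimization captures every trade-off available to an arbitrary schedule, up to constant factors. With at most four array references, including every CNN layer of the form in Sec. 2, one iteration order is optimal at all levels of all machines. Five references can force a polynomial compromise.

These results count words moved while executing the given iterations. They do not address leading constants, latency, cache lines, dependences other than reductions, or algebraic reformulations such as Strassen's and Winograd's algorithms.
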